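# The Approximability of Lexicographic Pricing Under Ranking-Based Consumer Choice Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a retailer who chooses both an assortment and its prices. Each customer buys the first product on his preference list whose price does not exceed his reservation price. Honhon, Jonnalagedda, and Pan (2012) proposed this problem after studying four families of lists under fixed prices. Dynamic programming solves it for one-way substitution, for locational preferences without dominated products, and for outtrees. Our main result concerns intrees without fixed costs or penalties. We show that, under the exponential time hypothesis (ETH), the best polynomial-time approximation ratio on intrees with a fixed Strahler number $s$ is exactly $s$. The lower bound holds with unrestricted prices and zero costs. On arbitrary intrees with $n$ products we obtain ratio $O(\log n/\log\log n)$, whereas ETH excludes ratio $(\log n)^{1/6}$. If each price is confined to an interval, beating $s$ is NP-hard, and ETH excludes ratio $o(\log n/(\log\log n)^2)$. The hard instances have widely spread reservation prices. With unrestricted prices, zero costs, and polynomial spread, we give an approximation scheme.

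## 1. Introduction

A retailer who decides what to carry usually decides what to charge as well. Consider a shampoo category in which a customer first looks for a formula made for his hair type, then for a more general one, and finally for an all-purpose product. A low price on a specialized formula wins thrifty customers. It also stops affluent customers who would have paid more for a product further down their lists. Whether that formula should be withdrawn depends on the prices of the general products, and those prices apply to every hair type at once.

Honhon et al. (2012) develop assortment algorithms for four ranking-based models with fixed prices: one-way substitution, locational choice, outtrees, and intrees. They close by proposing to use such structures to optimize prices too. One of the two settings they suggest has *lexicographic* customers, who buy the highest ranked product they can afford. In this paper we determine how far that program can be carried.

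For one-way substitution, locational preferences without dominated products, and outtrees, short dynamic programs suffice. Intrees behave differently, although with fixed prices and no carrying cost they are solved in linear time. Their difficulty is measured by the *Strahler number* $s$, which counts the layers in which branches of the tree merge. A path has $s=1$, and several specialized products feeding one path of general products have $s=2$.

Without fixed costs or penalties, offering only the best layer, optimally priced, earns a fraction $1/s$ of the optimum. Our main result, Theorem 1, shows that under ETH no polynomial algorithm improves this guarantee for any fixed $s$, even with unrestricted prices and zero costs. In particular, intree pricing then has no constant-factor approximation. When prices are confined to intervals, the same conclusions follow from P $\ne$ NP. In that case we also determine the best ratio on $n$ products up to a factor $O(\log\log n)$, under ETH.

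Pricing from preference lists and budgets goes back to Rusmevichientong et al. (2006) and Aggarwal et al. (2004). Briest and Krysta (2011) prove inapproximability results for related buying rules with unstructured customers. Chalermsook et al. (2012) study consideration sets defined by a few attributes, and Calvete et al. (2019) give integer programming methods. The closest work is Paul et al. (2018), who solve the fixed-price problem on trees, including fixed costs. They also solve the pricing problem on a single path, and on a tree when prices must follow the quality order. To our knowledge, intree pricing without that restriction has remained open. We credit the techniques we borrow in the subsections that use them.

We describe the model in §2, present the algorithms and lower bounds in §3, and conclude in §4. The proofs are in the appendix.

## 2. Model

There are $n$ products and $m$ customer types. Type $t$ has a weight $\alpha_t>0$, a reservation price $b_t>0$, and a list of distinct products in decreasing order of preference. The retailer selects an assortment $S$ and a price $r_j\in I_j$ for each $j\in S$, where $I_j\subseteq[0,\infty)$ is a closed interval. Prices are *free* if every $I_j$ is $[0,\infty)$. Type $t$ buys the first product $j\in S$ on its list with $r_j\le b_t$, if there is one.

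As in Honhon et al. (2012), there is a unit cost $c_j\ge0$, a fixed cost $K\ge0$ per offered product, a penalty $f(k)$ for selling a customer his $k$th choice, and a lost sale penalty $p$. If $j$ is the $k$th choice of type $t$, let $\pi_t(j,r)=\alpha_t[r-c_j-f(k)+p]$. The retailer maximizes

$$\Pi=\sum_{j\in S}\ \sum_{t\text{ buys }j}\pi_t(j,r_j)-K|S|-p\sum_t\alpha_t .$$

Single-point intervals and large reservation prices give back the fixed-price problem. All data are rational and written in binary. We say that there are *no penalties* if $f=0$ and $p=0$. In the *revenue problem*, $K$ and all $c_j$ are zero as well.

Let $\Pi^*$ be the optimal profit. An algorithm has *ratio* $a$ if it always earns at least $\Pi^*/a$. Let $P$ consist of the reservation prices and the finite right endpoints of the intervals, and let $q=|P|\le m+n$.

**Lemma 1.** *Some optimal solution has all its prices in $P$. If there are no penalties, it can also be chosen with $r_j\ge c_j$ for all $j\in S$. In that case, for any partition of the products into classes, the optimal profits obtainable from the individual classes sum to at least $\Pi^*$.*

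We use ETH through its consequence that 3SAT formulas with $\nu$ clauses cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al. 2001).

## 3. Optimization

### 3.1. One-Way Substitution and Locational Preferences

Call the lists *single-peaked* if every prefix of every list is a set of consecutive product indices. Aouad et al. (2021) treat such lists under fixed prices. One-way substitution is a special case, and its pricing problem is the single-path case of Paul et al. (2018). We need the following extension as a subroutine.

Locational lists are single-peaked when no product is dominated. A customer at $x$ ranks products by their fit $L_j-|x-x_j|$. The absence of dominated products means that $x_j-L_j$ and $x_j+L_j$ both increase strictly in $j$. The fit is then the minimum of a strictly decreasing and a strictly increasing sequence, so no product ranks below both a product on its left and one on its right.

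We insert products in nondecreasing order of price. Suppose that $k$ is inserted at price $r$, and that its nearest inserted neighbors are $i<k<j$. Let $T$ be the set of types with $b_t\ge r$ that list $k$, with neither $i$ nor $j$ before it. Define

$$\Delta=\sum_{t\in T}[\pi_t(k,r)-\bar\pi_t].$$

Here $\bar\pi_t$ is $\pi_t(i,r_i)$ or $\pi_t(j,r_j)$, according to which product $t$ lists first, and is zero if $t$ lists neither. Products $0$ and $n+1$ are fictitious, have price zero, and appear on no list. The recursion is

$$V(i,r_i,j,r_j)=\max\Big\{0,\ \max_{k,r}\big[\Delta-K+V(i,r_i,k,r)+V(k,r,j,r_j)\big]\Big\},\tag{1}$$

where $i<k<j$, $r\in P\cap I_k$, and $r\ge\max(r_i,r_j)$.

**Proposition 1.** *For single-peaked lists, $\Pi^*=V(0,0,n+1,0)-p\sum_t\alpha_t$. An optimal solution can be found in $O(n^3q^3m)$ operations.*

### 3.2. Outtree Preferences

In the outtree model, every list is a path that starts at the root of a tree. A product sells only if it is cheaper than all its offered ancestors. This case is therefore close to the quality-ordered pricing of Paul et al. (2018), and we include it for comparison.

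Let $y\in P\cup\{\infty\}$ be the lowest price offered above product $j$, and let $k$ range over the children of $j$. Set

$$V(j,y)=\max\Big\{\sum_kV(k,y),\ \max_{r\in P\cap I_j,\ r<y}\Big[\sum_{t\text{ lists }j,\ r\le b_t<y}\pi_t(j,r)-K+\sum_kV(k,r)\Big]\Big\}.\tag{2}$$

**Proposition 2.** *For outtrees, $\Pi^*=V(\mathrm{root},\infty)-p\sum_t\alpha_t$. An optimal solution can be found in $O(nq^2m)$ operations.*

### 3.3. Intree Preferences: Algorithms

In the intree model, every list starts at some product and follows the tree up to the root. We draw the root at the top. An *upward list* is an initial part of such a list.

Following Strahler (1957), give each leaf order 1. If the largest order among the children of a product is $h$, the product has order $h+1$ when at least two children attain $h$, and order $h$ otherwise. The Strahler number $s$ is the order of the root, and $s\le1+\log_2n$.

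**Algorithm 1.** For each $h=1,\dots,s$, keep only the products of order $h$ and apply (1) to the paths that they form. Return the best of the $s$ solutions.

**Proposition 3.** *With upward lists and no penalties, Algorithm 1 runs in polynomial time and has ratio $s$.*

**Example 1.** Let products 1 and 2 be the children of product 3, and consider the revenue problem with free prices. Three types of weight 1 have lists $(1,3)$, $(2,3)$, and $(3)$, with reservation prices 4, 4, and 8. The optimal prices are $(4,4,8)$ and earn 16, so optimal prices may rise along a list. The products of order 1 alone earn 8. The product of order 2 alone earns 12, which is the value returned by Algorithm 1.

When $s$ is large, it is better to optimize several layers together. The grouping we use follows an idea of Gamzu and Segev (2010) for tollbooth pricing.

**Proposition 4.** *With upward lists, no penalties, and $K=0$, there is a polynomial algorithm with ratio $O(\log n/\log\log n)$.*

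Much more is possible when the *spread* $\rho=\max_tb_t/\min_tb_t$ is moderate.

**Proposition 5.** *For the intree revenue problem with free prices and $0<\varepsilon\le1$, ratio $1+\varepsilon$ can be achieved in time $\rho^{O(1/\varepsilon)}$ times a polynomial in the input size and $1/\varepsilon$.*

### 3.4. Intree Preferences: Lower Bounds

Consider a path of general products shared by many branches. Its prices determine how much each branch would pay on that path if the cheap products of the branch were withdrawn. If this revenue can be concentrated on a few branches, the retailer clears those branches and keeps selling in all the others, so the revenues of successive layers add up. If it is spread evenly for every choice of prices, she can collect only about one layer's worth. We show that these two situations are hard to tell apart.

A *load system* consists of a finite set $\Omega$ with the uniform distribution, a quota $d$, and a finite family of *profiles* $\phi:\Omega\to[0,\infty)$, each of mean 1. The profiles are divided into groups, each with at least $d$ members. A *selection* $X$ contains at most $d$ profiles from each group. Let $B$ be $d$ times the number of groups, and define the *load* $L_X=B^{-1}\sum_{\phi\in X}\phi$. For $\theta>0$, set

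$$w_1=\theta,\qquad w_{h+1}=\max_X\ \mathbb E\max\{L_X(\omega),w_h\}.\tag{3}$$

The next lemma realizes (3) as a pricing problem. Its geometrically separated prices are a standard device (see Briest and Krysta 2011, Aouad et al. 2018).

**Lemma 2.** *Let $M$ bound the encoding length of the load system and $\theta$, as well as $\theta$ and all profile values. For $s\ge2$ and $0<\varepsilon<1$, one can construct in time $(sM/\varepsilon)^{O(s)}$ an intree revenue problem with price intervals and Strahler number $s$ such that $w_s\le\Pi^*\le w_s+\varepsilon$. If there is only one group, the same holds with free prices.*

A *concentration instance* has groups, a quota, and selections as above, but its members are probability distributions $\psi$ on a finite set $U$. It also specifies a positive integer $\kappa\le|U|$. Put $\psi_X=B^{-1}\sum_{\psi\in X}\psi$. The *value* of the instance is the maximum of $\psi_X(Y)$ over selections $X$ and sets $Y\subseteq U$ with $|Y|\le\kappa$. We convert such instances into load systems using random subsets, in the spirit of the partition systems of Feige (1998).

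**Lemma 3.** *Given a concentration instance and $0<\eta<1$, one can construct a load system with the same groups and quota. The construction time and $M$ are polynomial in the instance size and $1/\eta$. With $\theta=1$:*

*(i) if the value is at least $1-\eta$, then $w_s\ge s-2s^2\eta^{1/2}$;*

*(ii) if the value is at most $\eta$, then $w_s\le1+3s\eta^{1/4}$.*

With many groups, these cases are hard to distinguish by a reduction from label cover. Free prices require hardness with one group, because any product can then take any price. For this we use birthday repetition (Aaronson et al. 2014). The analysis draws on the work of Braverman et al. (2017) and Manurangsi (2017) on dense subgraphs, and on the conditioning argument of Raz (1998).

**Lemma 4.** *Fix $0<\beta<1$. Given a graph with $\nu=3k$ vertices, where $\nu$ is sufficiently large, one can construct a one-group concentration instance in time $2^{O(\nu^{4/5}\log\nu)}$. Its value is 1 if the graph has an independent set of size $k$. Its value is at most $1/\nu$ if every independent set has size at most $(1-\beta)k$.*

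**Theorem 1.** *Consider the intree revenue problem, and fix an integer $s\ge2$ and $0<\varepsilon<1$.*

*(a) With free prices, finding an optimal solution is NP-hard on trees of Strahler number 2.*

*(b) With free prices and under ETH, no polynomial algorithm has ratio $s-\varepsilon$ on trees of Strahler number $s$. None has ratio $(\log n)^{1/6}$ on all trees.*

*(c) With price intervals, achieving ratio $s-\varepsilon$ on trees of Strahler number $s$ is NP-hard. Under ETH, no polynomial algorithm has ratio $o(\log n/(\log\log n)^2)$ on all trees.*

## 4. Conclusion

Table 1 summarizes the results for the revenue problem. Propositions 1 and 2 also allow all costs and penalties.

**Table 1. Approximation ratios in polynomial time**

| Preference model | Achieved | Excluded |
|---|---|---|
| One-way; locational without dominated products | 1 | |
| Outtree | 1 | |
| Intree, free prices, polynomial spread | $1+\varepsilon$ | |
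| Intree, fixed $s\ge2$, free prices | $s$ | $s-\varepsilon$ (ETH) |
| Intree, fixed $s\ge2$, price intervals | $s$ | $s-\varepsilon$ (P $\ne$ NP) |
| Intree, free prices | $O(\log n/\log\log n)$ | $(\log n)^{1/6}$ (ETH) |
| Intree, price intervals | $O(\log n/\log\log n)$ | $o(\log n/(\log\log n)^2)$ (ETH) |

The direction of substitution matters far more for pricing than for assortment selection. When customers start at a common product and diverge, one number summarizes the prices they have seen. When they converge on common products, each layer of merging adds one to the best worst-case ratio.

The lower bounds use reservation prices with exponential spread, although their encoding length is polynomial. By Proposition 5, polynomial spread cannot give these approximation bounds when prices are free. Two questions remain open: the exact growth of the best ratio with $n$, particularly for free prices, and the locational model with dominated products.

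## Appendix. Proofs

### Proof of Lemma 1

Raise each price to the smallest element of $P$ that is at least as large. The price stays in its interval, and no type's affordable set changes. If there is no such element, nobody can afford the product and we remove it.

Now assume that there are no penalties. Remove all products priced below cost. Their buyers now contribute a nonnegative amount, other purchases are unchanged, and fixed costs do not rise.

Finally, restrict this solution to one class. Each remaining product keeps its buyers, and any new buyer contributes a nonnegative margin. Summing over the classes proves the last claim. ∎

### Proof of Proposition 1

Suppose that $k$ is inserted at a price $r$ at least as high as all earlier prices. Only types with $b_t\ge r$ can switch to it, and they can afford every inserted product.

The prefix ending at $k$ is an interval. It therefore avoids all previously inserted products exactly when it avoids $i$ and $j$. Hence the types that switch are those in $T$. If such a type previously made a purchase, the prefix ending at that purchase is an interval containing $k$, so the purchase was $i$ or $j$. The profit thus changes by $\Delta-K$.

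Any solution with prices in $P$ gives a recursion tree for (1), obtained by repeatedly choosing a cheapest offered product in the current range. Conversely, take any recursion tree and insert its products by price, breaking ties by depth. The nearest inserted neighbors of each product are then the endpoints of its state. In both directions, the increments sum to $\Pi+p\sum_t\alpha_t$.

There are $O(n^2q^2)$ states. Each has $O(nq)$ choices, and each choice takes $O(m)$ operations. ∎

### Proof of Proposition 2

A type that lists $j$ reaches it exactly when $b_t<y$. Offering $j$ at a price of at least $y$ makes no sale. Offering it at $r<y$ sells to the types summed in (2) and changes the state of its children to $r$. Given that state, the profits earned in different child subtrees are independent. Induction from the leaves proves (2). There are $O(nq)$ states, and evaluating all their choices takes $O(nq^2m)$ operations. ∎

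### Proof of Proposition 3

A product of order $h$ has at most one child of order $h$, so these products form disjoint paths. Orders never decrease toward the root. Each list therefore meets the products of order $h$ in a consecutive part of at most one of these paths. Numbering the paths one after another makes the restricted lists single-peaked. Proposition 1 solves each of the $s$ classes exactly, and Lemma 1 gives the ratio. ∎

### Proof of Proposition 4

Throughout, we use only prices in $P$ with $r_j\ge c_j$. We first obtain ratio 8 on a tree with $k$ leaves, in time $2^{O(k)}$ times a polynomial.

Delete the edges from each product with at least two children to those children. This leaves $g<2k$ paths, called *segments*. Declare each segment *open* or *closed*, where closed segments offer nothing. *Count* a sale only if the buyer's list starts in the segment of that sale or in a closed segment.

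Take an optimal solution and close each segment independently with probability $1/2$. Each sale survives and is counted with probability at least $1/4$. Some resulting solution, which we call the reference, therefore has counted profit $Z\ge\Pi^*/4$. Let $Z_\sigma$ be the part earned in segment $\sigma$.

Let $A$ be the profit of Algorithm 1. We may assume $A>0$, and then $A/4\le Z\le nA$. Among $O(\log n)$ candidates of the form $u=2^iA/(16g)$, one satisfies $Z/(4g)\le u\le Z/(2g)$. The integers $a_\sigma=\lfloor Z_\sigma/u\rfloor$ then satisfy

$$\sum_\sigma a_\sigma\le4g,\qquad u\sum_\sigma a_\sigma\ge Z/2 .$$

We enumerate $u$, the open segments, and the at most $2^{5g}$ nonnegative integer vectors with sum at most $4g$.

For each guess, process the open segments from the leaves upward and assign each a price floor in $P\cup\{\infty\}$. A floor of $\infty$ means that nothing is offered. The subproblem of segment $\sigma$ contains two kinds of types:

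- those that start in $\sigma$;
- those that start in a closed segment, have lists reaching $\sigma$, and have reservation prices below the floors of all open segments in between.

Using Proposition 1, find the largest floor for $\sigma$ under which this subproblem earns at least $a_\sigma u$, and adopt the corresponding prices. Discard the guess if no floor works.

For the correct guess, each floor is at least the lowest reference price in its segment. To see this by induction, note that a list traverses each intermediate segment completely. If the earlier floors have the stated property, the subproblem therefore contains every type counted at $\sigma$ in the reference. The reference prices then earn at least $Z_\sigma$ in it, which proves the property for $\sigma$.

Every type in a subproblem does reach that segment in the final solution. The profit is thus at least $Z/2\ge\Pi^*/8$.

For a general tree, let $\lambda=\max\{2,\lceil\log_2n\rceil\}$. Put a product in class $h$ if the number of leaves in its subtree lies in $[\lambda^h,\lambda^{h+1})$. There are $O(\log n/\log\log n)$ classes. Each list meets a class in an upward path of at most one connected component, so the components can be solved separately.

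A component has fewer than $\lambda$ leaves, because its leaves have disjoint subtrees, each containing at least $\lambda^h$ leaves of the full tree. The method above therefore handles each class in polynomial time, and Lemma 1 completes the proof. ∎

### Proof of Proposition 5

Round the prices of an optimal solution from Lemma 1 down to the grid $(1+\varepsilon)^i\min_tb_t$. A type that bought $j$ now buys either $j$ or an earlier product whose original price exceeded $b_t\ge r_j$. In both cases it pays at least $r_j/(1+\varepsilon)$. It suffices to optimize over the grid, which has at most $1+\varepsilon^{-1}\log_2\rho$ relevant points.

The state at product $j$ is the set $R$ of successive record-low prices met on the way from its parent to the root. Pricing $j$ at $r$ changes this set to $R'=\{r\}\cup\{y\in R:y<r\}$. Omitting $j$ leaves $R'=R$. A type starting at $j$ pays the largest element of $R'$ that it can afford, if there is one, and the children of $j$ receive the state $R'$. Maximizing over the decision at $j$ gives an exact dynamic program with at most $2\rho^{1/\varepsilon}$ states per product. ∎

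### Proof of Lemma 2

*The tree.* Let $D=\lceil2sM^2/\varepsilon\rceil$. The tree is made of paths called *trunks*. A trunk of level 1 is a single leaf, and we set $n_1=1$. A trunk of level $h\ge2$ has $n_h=BD^{h-1}$ products. For each $\omega\in\Omega$, we attach $D^2$ trunks of level $h-1$, labeled $\omega$, below its lowest product.

The top trunk has level $s$, so the Strahler number is $s$. Let $\mu(A)$ be the fraction of all leaves that lie in the subtree of trunk $A$. These fractions sum to $s$ over all trunks.

*The prices.* Each trunk has its own *price points*. A leaf has one. A trunk of level $h\ge2$ has $D^{h-1}$ for each profile. All price points are distinct powers of $D$, and higher levels have higher price points.

Within a trunk, the price points of each group are consecutive powers. Each group receives a run of $dD^{h-1}$ products, whose price interval is spanned by the group's price points. A customer moving upward meets the runs in decreasing order of price. The interval of a leaf is its single price point.

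*The customers.* For each leaf $x$, each trunk $A$ on its path to the root, and each price point of $A$, create a type that starts at $x$ with that reservation price. Call the product of its weight and its reservation price its *potential*.

If $A=x$, choose the weight so that the potential is $\mu(x)\theta$. Otherwise make the potential $\mu(x)\phi(\omega)/n_h$. Here $h$ is the level of $A$, $\phi$ is the profile of the price point, and $\omega$ labels the child trunk of $A$ whose subtree contains $x$. Types of weight zero are omitted.

The total potential is at most $sM$. The numbers of products, types, and price points, and hence all encoding lengths, are $(sM/\varepsilon)^{O(s)}$.

*Lower bound.* We show by induction that the subtree of a level-$h$ trunk $A$ can earn $\mu(A)w_h$. This is immediate for $h=1$.

For $h\ge2$, take a selection $X$ attaining $w_h$. Offer all the price points of its profiles, in their runs and in decreasing order along $A$. Offer nothing in the child subtrees with $L_X(\omega)>w_{h-1}$, and price the other child subtrees inductively.

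A type from an empty subtree whose reservation price is offered on $A$ pays exactly that price. A child trunk $A'$ labeled $\omega$ therefore contributes at least $\mu(A')\max\{L_X(\omega),w_{h-1}\}$. Summing over the children gives $\mu(A)w_h$.

*Upper bound.* Consider either the interval instance or, if there is one group, the instance with free prices. By Lemma 1, we may assume that all prices are price points. A type that pays less than its reservation price pays at most a fraction $1/D$ of it. Such sales contribute at most $sM/D$ in total.

Call any other sale *native* if the price point belongs to the trunk of the product sold, and *foreign* otherwise.

Suppose that a product on a level-$h$ trunk $A$ makes foreign sales at a price point of a level-$h'$ trunk $A'$. The two trunks lie on a common leaf-to-root path.

- If $h'>h$, these sales earn at most $\mu(A)M/n_{h'}$, and $n_{h'}\ge Dn_h$.
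- If $h'<h$, they earn at most $\mu(A')M/n_{h'}$. Here $\mu(A')\le\mu(A)D^{-2(h-h')}$ and $n_h\le BD^{h-h'}n_{h'}$.

Since $B\le M$, both bounds are at most $\mu(A)M^2/(Dn_h)$. Foreign sales therefore contribute at most $sM^2/D$ in total.

Call a trunk *active* if it offers one of its own price points. That price is below all price points of higher trunks. Types with those higher reservation prices cannot pass an active trunk without buying. Hence the types starting at a given leaf produce native sales only on the lowest active trunk of their path.

For a level-$h$ trunk $A$, let $N(A)$ be the native revenue of its subtree. Let $\mu_0(A)$ be the fraction of all leaves that lie in this subtree and have no active trunk on their path up to and including $A$. We claim that, for every $y\ge0$,

$$N(A)+y\,\mu_0(A)\le\mu(A)\max\{y,w_h\}.\tag{4}$$

For a leaf, the left side is $\mu(A)\theta$ or $\mu(A)y$. For an inactive trunk of level $h\ge2$, sum (4) over its children and use $w_{h-1}\le w_h$.

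For an active trunk, $\mu_0(A)=0$. Let $\chi_\phi\in[0,1]$ be the fraction of its price points for $\phi$ that it offers. These fractions sum to at most $d$ within each group. This follows from the intervals or, with one group, from the length of the trunk. Thus $\chi$ is a convex combination of indicator vectors of selections.

Put $L=B^{-1}\sum_\phi\chi_\phi\phi$. The native revenue that $A$ itself obtains from a child $A'$ labeled $\omega$ is at most $L(\omega)\mu_0(A')$. Applying (4) to each child with $y=L(\omega)$ gives

$$N(A)\le\mu(A)\,\mathbb E\max\{L(\omega),w_{h-1}\}\le\mu(A)w_h ,$$

where the last step uses convexity in $\chi$. This proves (4). At the top trunk we obtain

$$\Pi^*\le w_s+sM/D+sM^2/D\le w_s+\varepsilon .\qquad∎$$

### Proof of Lemma 3

Choose a prime $Q$ between $\kappa\eta^{-1/2}$ and $2\kappa\eta^{-1/2}$. Embed $U$ in $\mathbb F_Q^e$, with $e$ as small as possible, and let $\Omega=\mathbb F_Q^e\times\mathbb F_Q$. Then $|\Omega|\le Q^2|U|$.

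For $\omega=(a,c)$, let $z_u(\omega)$ indicate that $\langle a,u\rangle+c=0$. These indicators are pairwise independent and have mean $1/Q$. Replace each distribution $\psi$ by the profile $Q\sum_u\psi(u)z_u$, which has mean 1 and is at most $Q$. Then

$$L_X=Q\sum_u\psi_X(u)z_u .$$

Because $\mathbb EL_X\le1$, we have $1\le w_h\le h$.

(i) Take $X$ and $Y$ with $\psi_X(Y)\ge1-\eta$. Let $E$ be the event that $z_u=1$ for some $u\in Y$. Then $\Pr(E)\le\kappa/Q\le\eta^{1/2}$ and $\mathbb E[L_X1_E]\ge\psi_X(Y)$. For $h<s$, it follows that

$$w_{h+1}\ge1-\eta+(1-\eta^{1/2})w_h\ge w_h+1-2s\eta^{1/2}.$$

Summing over $h$ proves (i).

(ii) Fix $X$, and let $Y$ consist of $\kappa$ points with the largest values of $\psi_X$. Write $L_X=L'+L''$, where $L'$ contains the terms with $u\in Y$. Then $\mathbb EL'\le\eta$.

Each point outside $Y$ has mass at most $\eta/\kappa$. Hence $\mathbb EL''\le1$ and

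$$\operatorname{Var}L''\le Q\sum_{u\notin Y}\psi_X(u)^2\le Q\eta/\kappa\le2\eta^{1/2}.$$

It follows that $\mathbb E(L_X-1)^+\le\eta+\sqrt2\,\eta^{1/4}\le3\eta^{1/4}$. Since $w_h\ge1$, we have $\max\{L_X,w_h\}\le w_h+(L_X-1)^+$. Therefore $w_{h+1}\le w_h+3\eta^{1/4}$, which proves (ii). ∎

### Proof of Lemma 4

*Construction.* Let $V$ be the vertex set, $\ell=\lceil\nu^{4/5}\rceil$, and $t=\lceil\nu^{1/2}\rceil$. Call $x\in V^\ell$ *valid* if no two of its entries are adjacent; repeated entries are allowed.

For each valid $x$, include the distribution of $(x_{i_1},\dots,x_{i_t})$ on $U=V^t$, where the indices are independent and uniform. Use one group, with $d=k^\ell$ and $\kappa=k^t$. If there are fewer than $k^\ell$ valid sequences, the graph has no independent set of size $k$. We then output instead a single uniform distribution on $\nu$ points, with $d=\kappa=1$.

If $S$ is an independent set of size $k$, the selection $S^\ell$ and the set $Y=S^t$ give value 1.

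Now suppose that all independent sets have size at most $(1-\beta)k$, but that $\psi_X(Y)>1/\nu$ for some $X$ and $Y$. Adding members if necessary, assume $|X|=k^\ell$. We derive a contradiction. Below, $H$ is entropy in natural units and $H_b$ is the binary entropy function.

*Step 1: Conditioning.* Draw $x$ uniformly from $X$, draw the indices $i_1,\dots,i_t$, and put $v_j=x_{i_j}$. Condition on $(v_1,\dots,v_t)\in Y$, and use this conditional law from now on.

Each outcome has probability at most $\nu/(k^\ell\ell^t)$, so

$$H(x,i_1,\dots,i_t)\ge\ell\ln k+t\ln\ell-\ln\nu .$$

We also have $H(x)\le\ell\ln k$ and $H(i_1,\dots,i_t\mid x)\le t\ln\ell$. Each of these two entropies is therefore within $\ln\nu$ of its upper bound.

Let $J$ be independent and uniform on $\{1,\dots,t\}$, and let $Z=(J,v_1,\dots,v_{J-1})$. The chain rule gives

$$H(x\mid Z)\ge\ell\ln k-(t+1)\ln\nu,\tag{5}$$

$$H(v_J\mid Z)\le\frac{\ln|Y|}{t}\le\ln k,\qquad H(i_J\mid x,Z)\ge\ln\ell-\frac{\ln\nu}{t}.\tag{6}$$

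The last inequality uses the fact that $v_1,\dots,v_{j-1}$ are determined by $x$ and $i_1,\dots,i_{j-1}$.

By (6) and Pinsker's inequality, we can couple $i_J$ with an index $i^*$ that is uniform and independent of $(x,Z)$, so that they differ with probability at most $\zeta=\sqrt{\ln\nu/(2t)}$. Put $v^*=x_{i^*}$. Fano's inequality gives

$$H(v^*\mid Z)\le H(v_J\mid Z)+H_b(\zeta)+\zeta\ln\nu\le\ln k+O(\nu^{-1/4}\ln^{3/2}\nu).\tag{7}$$

*Step 2: Comparison with independent samples.* Let $R_z$ be the law of $v^*$ given $Z=z$. It is the average of the $\ell$ coordinate laws of $x$ given $Z=z$. The relative entropy of this conditional law of $x$ with respect to $R_z^{\otimes\ell}$ is therefore $\ell H(R_z)-H(x\mid Z=z)$. Since $x$ is always valid,

$$\ell H(R_z)-H(x\mid Z=z)\ge-\ln R_z^{\otimes\ell}(\text{valid})\ge0.\tag{8}$$

Averaging over $z$ and using (5) and (7), we obtain

$$\mathbb E\big[-\ln R_Z^{\otimes\ell}(\text{valid})\big]=O(\nu^{11/20}\ln^{3/2}\nu).\tag{9}$$

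Inequalities (5) and (8) also give $\mathbb EH(R_Z)\ge\ln k-o(1)$. Since $H(R_z)\le\ln k+\ln3$ for every $z$, the event $H(R_Z)\ge\ln k-\beta/4$ has probability at least $\beta/12$ for large $\nu$.

*Step 3: High entropy forces an edge.* Choose a constant $0<c<1/2$ with $H_b(c)+c\ln6<\beta/4$. Let $R$ be any law on $V$ with $H(R)\ge\ln k-\beta/4$, and let $W=\{v:R(v)\ge c/\nu\}$. The mass outside $W$ is at most $c$. If $|W|\le(1-\beta/2)k$, then

$$H(R)\le\ln k+\ln(1-\beta/2)+H_b(c)+c\ln6<\ln k-\beta/4,$$

which is false. Hence $|W|>(1-\beta/2)k$. A maximal matching in $W$ leaves an independent set unmatched, so it has at least $\beta k/4$ edges.

Draw a Poisson number of samples from $R$, with mean $\ell/2$. The counts of different vertices are independent. Both ends of a given matching edge appear with probability at least $(c\ell/(4\nu))^2$. The sample therefore contains no edge with probability at most $e^{-\Omega(\ell^2/\nu)}$.

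The Poisson number is at most $\ell$ with probability at least $1/2$, and additional samples can only create edges. Thus

$$R^{\otimes\ell}(\text{valid})\le2e^{-\Omega(\nu^{3/5})}.$$

By Step 2, this bound applies to $R_Z$ with probability at least $\beta/12$. The left side of (9) is then $\Omega(\nu^{3/5})$, a contradiction for large $\nu$. ∎

### Proof of Theorem 1

(a) Deciding whether a regular graph has a clique of size $k$ is NP-hard, by complementing independent set instances on cubic graphs (Garey and Johnson 1979). Let the graph have $\nu$ vertices and a nonempty edge set $E$, with $2\le k\le\nu$.

Take $\Omega=E$. For each vertex $v$, include the profile $\phi_v(e)=(\nu/2)1[v\in e]$, which has mean 1 by regularity. Use one group, with $d=k$ and $\theta=\nu/(2k)$. The load of an edge is $\theta$ times its number of selected endpoints. Hence

$$w_2=\theta(1+e^*/|E|),$$

where $e^*$ is the largest number of edges spanned by $k$ vertices. Apply Lemma 2 with error $1/(3|E|)$, which is less than $\theta/|E|$. The construction takes polynomial time, and $\Pi^*$ determines $e^*$.

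(b) Dinur (2007) gives a constant $\beta>0$ and a polynomial reduction from 3SAT formulas with $\nu_0$ clauses to 3SAT formulas with $k\le\nu_0(\log\nu_0)^{O(1)}$ clauses. The reduction preserves satisfiability. For an unsatisfiable input, at most $(1-\beta)k$ output clauses can be satisfied simultaneously.

Form the usual graph with one triangle per clause and with edges between opposite literals. It has $\nu=3k$ vertices, and its independence number is the maximum number of satisfiable clauses. Under ETH, the two cases of Lemma 4 therefore cannot be distinguished in time $2^{O(\nu^{0.99})}$.

Apply Lemma 4, then Lemma 3 with $\eta=1/\nu$, and then Lemma 2 with error $1/\nu$. For any $2\le s\le\nu^{1/6}$, this produces an intree with free prices and Strahler number $s$, in time $2^{O(\nu^{29/30}\log\nu)}$. Its optimal revenue is at least $s-o(1)$ in the first case and at most $1+o(1)$ in the second.

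For fixed $s$, a polynomial algorithm with ratio $s-\varepsilon$ would distinguish the cases, contradicting ETH. For $s=\lfloor\nu^{1/6}\rfloor$, we have $(\log n)^{1/6}=o(s)$, so ratio $(\log n)^{1/6}$ would distinguish them too.

(c) A label cover instance is a bipartite graph $(V,W,E)$, regular on each side. Each edge $e$ has a map $g_e$ from left labels to right labels, and is satisfied if it maps the label of its left end to the label of its right end.

We use the following result (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). Given a 3SAT formula with $\nu$ clauses and $0<\delta<1/2$, one can construct a label cover instance in time $\nu^{O(\log(1/\delta))}$. If the formula is satisfiable, some labeling satisfies every edge. Otherwise no labeling satisfies more than a fraction $\delta$ of the edges.

Create one group for each $v\in V$, with $d=1$. For each left label $a$, this group contains the distribution of $(w,g_e(a))$, where $e=vw$ is a uniformly random edge at $v$. Let $U$ be the set of pairs of a right vertex and a right label, and let $\kappa=|W|$. A satisfying labeling gives value 1.

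Suppose that the formula is unsatisfiable, and take any $X$ and $Y$ with $|Y|\le|W|$. By regularity, the pairs belonging to one vertex $w$ have total mass at most $1/|W|$. At most $\delta^{1/2}|W|$ vertices have more than $\delta^{-1/2}$ pairs in $Y$, so these vertices contribute at most $\delta^{1/2}$.

The other pairs of $Y$ are covered by at most $\delta^{-1/2}$ labelings of $W$. Each such labeling has mass at most $\delta$, because $X$ is a partial labeling of $V$. The value is therefore at most $2\delta^{1/2}$.

For a small constant $\gamma>0$, take $\eta=(\gamma/s)^4$ and $\delta=\eta^2/4$. Apply Lemma 3, and then Lemma 2 with error $\gamma$. The optimal revenue is at least $s-2\gamma^2$ for a satisfiable formula and at most $1+4\gamma$ otherwise. For fixed $s$ the reduction is polynomial, and choosing $\gamma$ small enough proves the first claim.

For the second claim, take $\gamma=1/10$ and $s=\lceil\sqrt\nu\,\rceil$. The construction time and $n$ are at most $2^{O(s\log^2s)}=2^{o(\nu)}$. Consequently $\log n/(\log\log n)^2=O(s)$, while the gap between the two cases is $\Omega(s)$. A polynomial algorithm with ratio $o(\log n/(\log\log n)^2)$ would decide the formula in time $2^{o(\nu)}$, contradicting ETH. ∎
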